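# Signal-Plus-Noise Decomposition of Nonlinear Spiked Random Matrices Beyond Square-Root Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a function applied element-wise to a noise matrix plus a rank-one signal of strength $n^\alpha$. Moniri and Hassani decomposed this model, for $\alpha<1/2$, into noise and finitely many signal components. We extend the decomposition past this threshold. For continuously distributed signals and $1/2<\alpha<3/2$, the model is close in operator norm to a linear spiked Gaussian model of sublinear rank, up to a rotation that fixes the signal. For periodic nonlinearities and $\alpha>3/2$, the signal becomes part of the noise. Outliers are then caused by near-coincidences among the signal entries, with new phase transitions at $\alpha=3/2+1/k$. For the cosine, we show that our number of signal components has the optimal order, and that the bulk fails to be semicircular at the two exponents $1/2$ and $3/2$.

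## 1 Introduction

A spiked random matrix is the sum of a noise matrix and a low-rank signal. It is the standard model for deciding when spectral methods succeed. If its entries are recorded through a nonlinear device, one observes
$$
\mathbf Y=\frac1{\sqrt n}f\big(\mathbf W+\lambda\sqrt n\,\boldsymbol x\boldsymbol x^\top\big),\qquad \lambda=c_\lambda n^\alpha,\quad c_\lambda>0 .
$$
Here $\mathbf W$ is a symmetric $n\times n$ noise matrix, $\boldsymbol x$ is the signal, and $f$ acts element-wise. Throughout we write
$$
\boldsymbol\xi=\sqrt n\,\boldsymbol x,\qquad t=\lambda/\sqrt n,\qquad\text{so that}\qquad Y_{ij}=n^{-1/2}f(W_{ij}+t\xi_i\xi_j).
$$

Moniri and Hassani [MH24, Theorem 3.3] proved that for $\alpha\in[\frac{\ell-1}{2\ell},\frac{\ell}{2\ell+2})$, the matrix $\mathbf Y$ equals $f(\mathbf W)/\sqrt n$ plus $\ell$ signal terms, up to an error of vanishing operator norm. These intervals accumulate at $\alpha=1/2$. From that point on, the signal is no longer a small perturbation of each entry. The number of signal terms can diverge, and the noise depends on the signal. We determine what replaces the decomposition there.

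### 1.1 Exemplar Applications

**Quantized and unsigned measurements.** Take $f(y)=\lfloor y\rfloor$ or $f(y)=|y|$. The restriction $\alpha<1/2$ makes the signal negligible compared with one quantization step, and with the noise in one entry. A signal that spans many steps has $\alpha>1/2$.

**Wrapped measurements.** A phase or modulo sensor applies a periodic function, such as a cosine or a sawtooth. The observations stay bounded as the signal grows, so a stronger signal need not produce larger outliers.

### 1.2 Contributions

- In Section 3 we prove a decomposition in three parts. The first is a non-asymptotic bound for every $\alpha$, which contains the theorem of [MH24] and covers $\alpha=1/2$. The second separates signal from noise for $1/2<\alpha<3/2$ and allows discontinuous $f$. The third treats periodic $f$ for all $\alpha>3/2$.
- In Section 4.1 we locate all outliers for $1/2<\alpha<3/2$. We also show that the number of signal components and both endpoints of this interval are sharp.
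- In Section 4.2 we compute the top eigenvalue for $\alpha>3/2$ and find a second infinite sequence of phase transitions.

### 1.3 Prior Works on Nonlinear Spiked Random Matrix Models

Guionnet et al. [GKKMZ23] and Feldman [Fel25] linearize $\mathbf Y$ at the signal strength where the first outlier appears, and [MH24] covers every $\alpha<1/2$. Later papers study fluctuations of the top eigenvalue [LL25] and linear spectral statistics [CL26]. To our knowledge, all of this work concerns signals whose contribution to each entry tends to zero. Feldman notes that his method breaks down once the signal changes the entry variances appreciably.

Linear deformations of growing rank appear in [Péc06, Hua18, Shm26], and finite-rank deformations with a variance profile in [Au23, GHLZ26]. Desgroseilliers, Lévêque and Preissmann [DLP13] estimate the number of significant singular values of a related noiseless oscillatory matrix. That a kernel matrix can behave like a Wigner matrix is known for high-dimensional data [CS13]. Here each row carries only one scalar.

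The first part of our theorem uses the Taylor argument of [MH24, GKKMZ23]. The third uses non-backtracking walks, with a contraction of doubly traversed paths as in [FS10], and the graph-sum bound of [MS12]. Its outliers are analogous to those created by high-degree vertices in sparse graphs [ADK21]. The new difficulty is that the entries are dependent. Edges traversed only once do contribute, and a step to a *nearly equal* signal value must count as backtracking.

### 1.4 Notations

For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the Hadamard product. Eigenvalues are ordered as $\gamma_1\ge\dots\ge\gamma_n$, and ESD means empirical spectral distribution. An isometry is a matrix with orthonormal columns. We write $\mu_\sigma$ for the semicircle law on $[-2\sigma,2\sigma]$. The matrix $\mathbf G$ is a GOE matrix with off-diagonal variance $1/n$, independent of $(\boldsymbol x,\mathbf W)$. "With high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $n$.

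## 2 Review of Spiked Wigner Models

In the BBP transition [BBP05, Péc06, BN11], a spike $\theta$ added to Wigner noise of level $\sigma$ moves the top eigenvalue to
$$
\Phi_\sigma(\theta)=\begin{cases}2\sigma,&\theta\le\sigma,\\ \theta+\sigma^2/\theta,&\theta>\sigma.\end{cases}
$$
We need a version with a variance profile and $o(n)$ spikes of arbitrary size.

**Definition 2.1.** A symmetric random matrix $\mathbf X$ is *flat noise of level* $\sigma\geq 0$ if its entries on and above the diagonal are independent and centered, $\mathbb E|\sqrt nX_{ij}|^5\le C$, and $\max_i|\sum_j\mathbb EX_{ij}^2-\sigma^2|\to0$.

**Proposition 2.2.** *Let $\mathbf X$ be flat noise of level $\sigma$.*

1. *$\|\mathbf X\|\le2\sigma+o_{\mathbb P}(1)$, and the ESD of $\mathbf X$ converges in probability to $\mu_\sigma$.*
2. *If $\mathbf U$ is a deterministic isometry with $o(n)$ columns and $\phi$ is continuous, then $\|\mathbf U^\top\phi(\mathbf X)\mathbf U-\mu_\sigma(\phi)\mathbf I\|=o_{\mathbb P}(1)$.*
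3. *If $\mathbf H$ is deterministic, symmetric and of rank $o(n)$, then*
$$\max_j\big|\max\{\gamma_j(\mathbf X+\mathbf H),2\sigma\}-\Phi_\sigma(\gamma_j(\mathbf H))\big|=o_{\mathbb P}(1).$$

This is a variant of the linear results cited in Section 1.3. We prove it in Section A.1 to have exactly this form available.

## 3 Signal-Plus-Noise Decomposition

Each part of the theorem uses some of the following conditions.

**Condition 3.1 (Smoothness).** The entries of $\mathbf W$ on and above the diagonal are independent, and each of their moments is uniformly bounded. The function $f$ is $C^\infty$, and there are constants $C_f,\beta,m_f$ with $|f^{(k)}(y)|\le C_f\beta^k(1+|y|)^{m_f}$ for all $k\ge0$ and all $y$.

With $\beta=1$ this is the setting of [MH24]. We have made explicit two properties used in their proof: independence, and differentiability at every point. Under this condition, define
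$$
\mathbf H_k=\frac{t^k}{k!\sqrt n}\,\mathbb Ef^{(k)}(\mathbf W)\circ\boldsymbol\xi^{\circ k}\boldsymbol\xi^{\circ k\top},\qquad
\mathbf N_k=\frac{t^k}{k!\sqrt n}\big(f^{(k)}(\mathbf W)-\mathbb Ef^{(k)}(\mathbf W)\big)\circ\boldsymbol\xi^{\circ k}\boldsymbol\xi^{\circ k\top}.
$$
For $k\ge1$, the $\mathbf H_k$ are the signal components of [MH24].

**Condition 3.2 (Continuous signal).** The entries of $\mathbf W$ on and above the diagonal are i.i.d. copies of a fixed variable $Z$. The $\xi_i$ are i.i.d. and independent of $\mathbf W$, with $\mathbb E\xi_i^2=1$. They have a fixed density $p$ of bounded variation, supported in $\{a\le|u|\le b\}$ for some $0<a<b<\infty$.

For Borel $f$, put $g(s)=\mathbb Ef(Z+s)$ and $V(s)=\operatorname{Var}f(Z+s)$. Let $\mathbf M=n^{-1/2}g(t\boldsymbol\xi\boldsymbol\xi^\top)$.

**Condition 3.3 (Stable noise).** The function $g$ is uniformly continuous, $\sup_s\mathbb E|f(Z+s)-g(s)|^5<\infty$, and $T^{-1}\int_0^TV(s)\,ds\to\sigma^2$ as $T\to\pm\infty$.

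**Condition 3.4 (Periodicity).** The function $f$ is bounded and $2\pi$-periodic, with mean zero over a period, and $g$ is $C^\infty$. We denote the means of $f^2$ and $g^2$ over a period by $\sigma_f^2>0$ and $\sigma_g^2$.

For Gaussian noise, Condition 3.3 holds for $|y|$, $\lfloor y\rfloor$ and $\operatorname{sign}y$, and the smoothness of $g$ in Condition 3.4 is automatic. Condition 3.4 implies Condition 3.3 with $\sigma^2=\sigma_f^2-\sigma_g^2$.

In the periodic case, define the *collision matrix* $\mathbf\Gamma$ by $\Gamma_{ii}=0$ and, for $i\neq j$,
$$
\Gamma_{ij}=\Gamma(\xi_i,\xi_j),\qquad \Gamma(u,u')=\int g(tuy)\,g(tu'y)\,p(y)\,dy .
$$

**Theorem 3.5.**

**(a) Every $\alpha$.** *Assume Condition 3.1 and let $r_k(\tau)=\sum_{j>k}\tau^j/j!$. There is a constant $C$ such that for all $n$, all $\tau>0$ and all integers $m,\ell\ge0$,*
$$
\mathbb E\sup_{\boldsymbol x:\ \beta t\|\boldsymbol\xi\|_\infty^2\le\tau}\Big\|\mathbf Y-\sum_{k=0}^m\mathbf N_k-\sum_{k=0}^\ell\mathbf H_k\Big\|\le C\big(r_m(\tau)+\sqrt n\,r_\ell(\tau)\big).
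$$

**(b) $1/2<\alpha<3/2$.** *Assume Conditions 3.2 and 3.3. There is a symmetric matrix $\mathbf H$, determined by $\boldsymbol x$, with rank $o(n)$ and $\|\mathbf H-\mathbf M\|\to0$, and there is a random orthogonal matrix $\mathbf O$ such that*
$$
\mathbf O\mathbf H=\mathbf H,\qquad \mathbf O\boldsymbol x=\boldsymbol x,\qquad
\big\|\mathbf Y-\mathbf O(\sigma\mathbf G+\mathbf H)\mathbf O^\top\big\|=o_{\mathbb P}(1).
$$
*If Condition 3.1 also holds, one can take $\mathbf H=\sum_{k=0}^\ell\mathbf H_k$ with $\ell=O(n^{\alpha-1/2})$.*

**(c) $\alpha>3/2$.** *Assume Conditions 3.2 and 3.4. Only $o_{\mathbb P}(n)$ eigenvalues of $\mathbf\Gamma$ exceed $\sigma_f^2$. Let $\mathbf H_{\rm col}$ be the diagonal matrix with the two entries $\pm\sqrt{\gamma_j(\mathbf\Gamma)}$ for each such eigenvalue, and zeros elsewhere. There is a random orthogonal matrix $\mathbf O$ such that*
$$
\big\|\mathbf Y-\mathbf O(\sigma_f\mathbf G+\mathbf H_{\rm col})\mathbf O^\top\big\|=o_{\mathbb P}(1).
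$$

The proof is in Sections A.2–A.5.

To recover [MH24, Theorem 3.3], take $m=0$ and $\tau=n^{\alpha-1/2}\operatorname{polylog}n$ in (a). Since $\mathbf N_0+\mathbf H_0=f(\mathbf W)/\sqrt n$, their decomposition holds with error $O_{\mathbb P}(\tau+\sqrt n\,\tau^{\ell+1})$, which vanishes for $\alpha<\frac\ell{2\ell+2}$. At $\alpha=1/2$ with bounded $\xi_i$, the error in (a) vanishes if $m\to\infty$ and $\ell\ge(\frac12+\eta)\log n/\log\log n$ for some $\eta>0$.

In (b), the dependence of the noise on the signal averages out. The rotation fixes $\boldsymbol x$ and the range of $\mathbf H$, so it preserves both the eigenvalues of the linear model and the overlaps of its eigenvectors with the signal directions.

Part (c) describes all the eigenvalues, but its rotation need not fix $\boldsymbol x$. The noise variance rises from $\sigma_f^2-\sigma_g^2$ to $\sigma_f^2$, because the energy of $\mathbf M$ has moved into the bulk.

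Parts (b) and (c) need hypotheses beyond those of (a). A Rademacher signal samples $V$ only at $\pm t$, and a row with $|\xi_i|\ll1/t$ samples it only near zero, so neither averages. For $f(y)=y^2$ the noise level diverges, and for $f(y)=y$ the signal never joins the bulk.

## 4 Applications

### 4.1 Location and Number of Outliers

**Corollary 4.1.** *In the setting of Theorem 3.5(b),*
$$\max_j\big|\max\{\gamma_j(\mathbf Y),2\sigma\}-\Phi_\sigma(\gamma_j(\mathbf M))\big|=o_{\mathbb P}(1).$$

This follows from Weyl's inequality and Proposition 2.2(3), applied to $\sigma\mathbf G$ conditionally on $\boldsymbol x$.

The cosine with Gaussian noise satisfies Conditions 3.1, 3.3 and 3.4. It shows that the theorem is sharp.

**Proposition 4.2.** *Assume Condition 3.2 with $f=\cos$ and $Z\sim\mathsf N(0,1)$. Let $\mathcal N$ be the number of eigenvalues of $\mathbf Y$ outside $[-3,3]$.*

1. *If $\alpha=1/2$, then $\mathcal N=(\frac14+o_{\mathbb P}(1))\log n/\log\log n$.*
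2. *If $1/2<\alpha<3/2$, then $\mathcal N=\Theta_{\mathbb P}(n^{\alpha-1/2})$.*
3. *If $\alpha\in\{1/2,3/2\}$, the ESD of $\mathbf Y$ does not converge in probability to any semicircle law.*

The proof is in Section A.6. Here $\mathbf H_k=0$ for odd $k$, so item 1 matches part (a), including the constant. Item 2 matches part (b). By item 3, at either endpoint $\mathbf Y$ cannot be approximated by a rotated multiple of $\mathbf G$ plus any matrix of rank $o(n)$.

### 4.2 Wrapped Measurements with a Strong Signal

The critical exponents $\frac12-\frac1{2\ell}$ of [MH24] increase to $1/2$. Part (c) produces a second sequence, which decreases to $3/2$.

**Theorem 4.3.** *Assume Conditions 3.2 and 3.4. Let $k\ge0$ be an integer and let*
$$\frac32+\frac1{k+1}<\alpha<\frac32+\frac1k,$$
*where $1/0=\infty$. Then the top eigenvalue of $\mathbf Y$ and a corresponding unit eigenvector $\boldsymbol u_1$ satisfy*
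$$
\gamma_1(\mathbf Y)\overset{\rm P}\to\Phi_{\sigma_f}(\sigma_g\sqrt k),\qquad\langle\boldsymbol u_1,\boldsymbol x\rangle\overset{\rm P}\to0 .
$$

The proof is in Section A.7. In this range, the largest groups of signal entries that agree to within $o(1/t)$ have $k+1$ members. Such a group gives $k+1$ almost identical rows of $\mathbf M$, and it creates an outlier when $k\sigma_g^2>\sigma_f^2$. For the cosine with standard Gaussian noise, $\sigma_g^2/\sigma_f^2=1/e$. Outliers then require $k\ge3$, and the last ones disappear at $\alpha=11/6$.

## 5 Conclusion

The signal-plus-noise decomposition continues beyond $\alpha=1/2$. The signal keeps sublinear rank up to $\alpha=3/2$, and for periodic nonlinearities it then becomes noise, with outliers governed by collisions. We have not determined the limiting spectral law at $\alpha=3/2$, or the limit of the top eigenvalue at the exponents $3/2+1/k$.

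## A Proofs

The external results (T1)–(T5) are stated in Appendix B.

### A.1 Proof of Proposition 2.2

We first record a standard identity. Let $n_-$ count negative eigenvalues. If $\mathbf P\succ0$, $\mathbf U$ is an isometry and $\mathbf D$ is symmetric, then
$$
n_-(\mathbf P-\mathbf U\mathbf D\mathbf U^\top)=n_-\big((\mathbf U^\top\mathbf P^{-1}\mathbf U)^{-1}-\mathbf D\big).\tag{1}
$$
Indeed, with $\mathbf S=\mathbf U^\top\mathbf P^{-1}\mathbf U$, the matrix $\mathbf P^{-1/2}\mathbf U\mathbf S^{-1/2}$ is an isometry. By congruence, both sides equal $n_-(\mathbf I-\mathbf S^{1/2}\mathbf D\mathbf S^{1/2})$.

**Item 1.** Let $r=o(n)$ be the number of columns in item 2. Choose $T_n\to\infty$ with $T_n\le\log n$ and $(r+1)T_n^2=o(n)$. Truncate the entries at $T_n/\sqrt n$ and recenter them. By (T1) and the fifth-moment bound, this changes $\mathbf X$ by $o_{\mathbb P}(1)$ in norm and preserves flatness. We may therefore assume $|X_{ij}|\le2T_n/\sqrt n$, and (T2) gives the norm bound.

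Expand $\mathbb E(\mathbf X^k)_{ij}$ over walks. A contributing walk uses every edge at least twice. If it has $v$ vertices, then $k\ge2(v-1)$, with equality only for a closed walk that traverses a tree twice. Hence the off-diagonal entries are $O(T_n^kn^{-3/2})$. On the diagonal, walks other than double trees contribute $O(T_n^kn^{-1/2})$. Summing out leaves shows that each double-tree shape contributes $\sigma^k+o(1)$, uniformly in $i$. Thus
$$\|\mathbb E\mathbf X^k-\mu_\sigma(y^k)\mathbf I\|\to0 .$$
So the expected ESD tends to $\mu_\sigma$, as does the expected spectral measure at any deterministic sequence of unit vectors. Resampling one row and column is a perturbation of rank at most two. The bounded differences inequality therefore gives convergence of the ESD in probability.

**Item 2.** Fix $z>2\sigma+2$. For a unit vector $\boldsymbol u$, let
$$F_{\boldsymbol u}(\mathbf X)=\max_{\|\boldsymbol w\|_2\le1}\big(2\boldsymbol u^\top\boldsymbol w-\boldsymbol w^\top(z-\mathbf X)\boldsymbol w\big).$$
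This function is convex and 1-Lipschitz in Frobenius norm. It equals $\boldsymbol u^\top(z-\mathbf X)^{-1}\boldsymbol u$ when $\|\mathbf X\|\le z-1$. Also $0\le F_{\boldsymbol u}\le2+\|\mathbf X\|$, and $\mathbb E\|\mathbf X\|^2=O(1)$ by (T1) and (T3). Hence $\mathbb EF_{\boldsymbol u}\to\int(z-y)^{-1}d\mu_\sigma(y)$ uniformly in $\boldsymbol u$.

By (T3), $F_{\boldsymbol u}$ deviates from its mean by more than $\eta$ with probability at most $Ce^{-cn\eta^2/T_n^2}$. Take a union bound over a $1/4$-net, of size at most $9^r$, of the unit sphere in the range of $\mathbf U$. This proves the claim for $\phi(y)=(z-y)^{-1}$. These functions span a dense subspace of $C[-2\sigma-1,2\sigma+1]$, so the claim holds for every continuous $\phi$.

**Item 3.** For $\sigma=0$, use Weyl's inequality. Otherwise write $\mathbf H=\mathbf U\mathbf D\mathbf U^\top$, where $\mathbf U$ is an isometry with $o(n)$ columns, and fix $\eta>0$. For $\theta\ge\sigma+\eta$ and $z=\Phi_\sigma(\theta)$, we have $\int(z-y)^{-1}d\mu_\sigma=1/\theta$.

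The functions $y\mapsto z^2/(z-y)-z$ are uniformly bounded and equicontinuous near $[-2\sigma,2\sigma]$. Item 2 therefore gives, uniformly in $\theta$,
$$\mathbf U^\top(z-\mathbf X)^{-1}\mathbf U=\theta^{-1}\mathbf I+z^{-2}o_{\mathbb P}(1).$$
Since $\theta\le z$, the inverse of this matrix is $\theta\mathbf I+o_{\mathbb P}(1)$. By (1), the inequality $\gamma_j(\mathbf X+\mathbf H)>\Phi_\sigma(\theta)$ holds if $\gamma_j(\mathbf H)>\theta+o_{\mathbb P}(1)$, and fails if $\gamma_j(\mathbf H)<\theta-o_{\mathbb P}(1)$. The errors are uniform in $j$ and $\theta$. The claim follows because $\Phi_\sigma$ is 1-Lipschitz and $\eta$ is arbitrary. ∎

### A.2 Proof of Theorem 3.5(a)

By Condition 3.1, the Taylor remainders of $f$ tend to zero everywhere. Hence $\mathbf Y=\sum_{k\ge0}(\mathbf N_k+\mathbf H_k)$. Taking the Hadamard product with $\boldsymbol\xi^{\circ k}\boldsymbol\xi^{\circ k\top}$ multiplies a matrix on both sides by $\operatorname{diag}(\boldsymbol\xi)^k$. Moreover $\|\mathbb Ef^{(k)}(\mathbf W)\|\le Cn\beta^k$, and (T1) gives $\mathbb E\|f^{(k)}(\mathbf W)-\mathbb Ef^{(k)}(\mathbf W)\|\le C\sqrt n\beta^k$. Therefore
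$$\sup_{\boldsymbol x}\|\mathbf H_k\|\le C\sqrt n\,\tau^k/k!,\qquad\mathbb E\sup_{\boldsymbol x}\|\mathbf N_k\|\le C\tau^k/k!.$$
Summing over the omitted indices proves the bound. ∎

### A.3 Proof of Theorem 3.5(b)

**Lemma A.1.** *Let $\mathbf X,\mathbf X'$ be flat noise of the same level $\sigma$, and let $\mathbf U$ be a deterministic isometry with $o(n)$ columns. There is an orthogonal $\mathbf O$ with $\mathbf O\mathbf U=\mathbf U$ and $\|\mathbf X-\mathbf O\mathbf X'\mathbf O^\top\|=o_{\mathbb P}(1)$.*

*Proof.* If $\sigma=0$, take $\mathbf O=\mathbf I$. Otherwise, by Proposition 2.2(1), the ordered eigenvalues of both matrices converge uniformly to the quantiles of $\mu_\sigma$.

Fix $J$ and split $\{1,\dots,n\}$ into $J$ consecutive blocks whose sizes differ by at most one. Let $\mathbf P_j,\mathbf P_j'$ project onto the eigenvectors of $\mathbf X,\mathbf X'$ with indices in block $j$. With high probability $\phi_-(\mathbf X)\preceq\mathbf P_j\preceq\phi_+(\mathbf X)$, for continuous functions $\phi_\pm$ with $\mu_\sigma(\phi_\pm)$ as close to $1/J$ as we like. So $\mathbf U^\top\mathbf P_j\mathbf U=\mathbf I/J+o_{\mathbb P}(1)$ by Proposition 2.2(2). The isometries $\mathbf Q_j=\mathbf P_j\mathbf U(\mathbf U^\top\mathbf P_j\mathbf U)^{-1/2}$ thus satisfy
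$$\mathbf U=J^{-1/2}\sum_j\mathbf Q_j+o_{\mathbb P}(1).$$
The same holds for the analogous isometries $\mathbf Q_j'$.

Choose an orthogonal $\mathbf O_0$ that maps the range of each $\mathbf P_j'$ onto that of $\mathbf P_j$, with $\mathbf O_0\mathbf Q_j'=\mathbf Q_j$. Then $\mathbf U':=\mathbf O_0\mathbf U=\mathbf U+o_{\mathbb P}(1)$. Also $\|\mathbf X-\mathbf O_0\mathbf X'\mathbf O_0^\top\|\le2\eta_J+o_{\mathbb P}(1)$, where $\eta_J$ is the largest gap between consecutive $J$-quantiles of $\mu_\sigma$.

To fix $\mathbf U$ exactly, let
$$\mathbf T=\mathbf U\mathbf U'^\top+(\mathbf I-\mathbf U\mathbf U^\top)(\mathbf I-\mathbf U'\mathbf U'^\top).$$
Then $\mathbf T=\mathbf I+o_{\mathbb P}(1)$, $\mathbf T\mathbf U'=\mathbf U$ and $\mathbf T^\top\mathbf U=\mathbf U'$. So the orthogonal matrix $\mathbf O_1=\mathbf T(\mathbf T^\top\mathbf T)^{-1/2}$ equals $\mathbf I+o_{\mathbb P}(1)$ and maps $\mathbf U'$ to $\mathbf U$. Take $\mathbf O=\mathbf O_1\mathbf O_0$, or $\mathbf O=\mathbf I$ on the exceptional event, and let $J\to\infty$ slowly. ∎

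**The signal.** Round each $\xi_i$ to a multiple of $(nt)^{-1/2}$, and let $\tilde{\mathbf M}$ be the resulting version of $\mathbf M$. It has $O(\sqrt{nt})=o(n)$ distinct rows. Each argument of $g$ moves by $O(\sqrt{t/n})=o(1)$. By uniform continuity, $\|\mathbf M-\tilde{\mathbf M}\|_{\rm F}^2\le n\omega_n^2$ for a deterministic $\omega_n\to0$. So at most $n\omega_n$ eigenvalues of $\mathbf M-\tilde{\mathbf M}$ exceed $\sqrt{\omega_n}$ in modulus. Adding these spectral components to $\tilde{\mathbf M}$ gives $\mathbf H$.

Under Condition 3.1 we have instead $\mathbf M=\sum_k\mathbf H_k$, with $\operatorname{rank}\mathbf H_k\le1$. Take $\tau=\beta tb^2$ and $\ell=\lceil e^2\tau+\log n\rceil$. Then $r_\ell(\tau)\le\sum_{k>\ell}e^{-k}\le1/n$, so $\|\mathbf M-\sum_{k\le\ell}\mathbf H_k\|\to0$ by Section A.2.

**The noise.** Given $\boldsymbol\xi$, the matrix $\mathbf X=\mathbf Y-\mathbf M$ has independent centered entries with variances $V(t\xi_i\xi_j)/n$. Let $\Psi(s)=\int_0^s(V-\sigma^2)$, which is $o(|s|)$. Integration by parts gives, uniformly in $a\le|u|\le b$,
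$$
\int V(tuy)p(y)\,dy-\sigma^2=-\frac1{tu}\int\Psi(tuy)\,dp(y)=o(1).\tag{2}
$$
Since $V$ is bounded, Hoeffding's inequality and Borel–Cantelli show that the row sums of the variances tend uniformly to $\sigma^2$ almost surely. Thus $\mathbf X$ is conditionally flat noise of level $\sigma$.

Apply Lemma A.1 conditionally, with $\mathbf X'=\sigma\mathbf G$ and with $\mathbf U$ spanning $\boldsymbol x$ and the range of $\mathbf H$. Since $\mathbf O\mathbf H\mathbf O^\top=\mathbf H$, the result follows. ∎

### A.4 Sums over Walks

In this section we assume Conditions 3.2 and 3.4 and $t\ge1$. Put $F=\max(1,\sup|f|)$, and write $g(s)=\sum_{j\ne0}a_je^{\mathrm ijs}$. The coefficients $a_j$ decay faster than any power. As in (2), every bounded $2\pi$-periodic function $h$ with mean $\bar h$ satisfies
$$
\int h(tuy)p(y)\,dy=\bar h+O(1/t)\qquad\text{uniformly in }|u|\ge a.\tag{3}
$$
For a walk with $L$ steps and $v$ distinct vertices, set $\nu=v-L/2-1$. Let $m_e$ be the number of traversals of an unoriented edge $e$. We call $e$ *single* if $m_e=1$.

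**Lemma A.2.** *Let the functions $\psi_i$ be bounded by one.*

1. *$|\mathbb E\,\psi_1(\xi_1)\psi_2(\xi_2)g(t\xi_1\xi_2)|\le Ct^{-1/2}$.*
2. *Take a walk with $L\ge1$ steps, closed or not. Attach to each edge $e=\{i,j\}$ a real function $h_e(\xi_i,\xi_j)$ that is bounded by $F^{m_e}$ and equals $g(t\xi_i\xi_j)$ if $e$ is single. Then*
$$\Big|\mathbb E\prod_i\psi_i(\xi_i)\prod_eh_e\Big|\le C^Lt^{-\nu}.$$

*Proof.* Substitute $\xi_i=(l_i+\vartheta_i)/t$ with $l_i\in\mathbb Z$ and $\vartheta_i\in[0,1)$. An expectation over $v$ variables becomes an integral over $\vartheta\in[0,1)^v$ of $t^{-v}$ times a sum. Each $l_i$ runs over $N\le Ct$ consecutive integers and carries the bounded weight $p\psi_i$. We bound the sum for fixed $\vartheta$.

Up to diagonal unitary factors, the $j$-th harmonic of a single edge is the matrix $(e^{\mathrm ijll'/t})_{l,l'}$. If $|j|\le t$, split its rows into $O(|j|)$ groups of at most $\pi t/|j|$ consecutive rows. Within a group, the points $jl/(2\pi t)$ are $|j|/(2\pi t)$-separated modulo one. By (T4), the whole matrix has squared norm at most $C|j|t$. For $|j|>t$ this bound is trivial. Summing against $|a_j|$ shows that a single edge has norm at most $C\sqrt t$. This proves item 1.

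For item 2, absorb loops into the vertex weights and delete them from the walk, which only increases $\nu$. Next, let $\mathbf A$ be any $N\times N$ matrix with entries bounded by one. By (T1) applied to random signs, there is a sign matrix $\mathbf E$ such that both factors in $\mathbf A=(\mathbf A\circ\mathbf E)\circ\mathbf E$ have norm at most $C\sqrt N$. By iteration, the matrix of an edge with $m_e\ge2$ is a Hadamard product of $m_e$ matrices, each of norm at most $C\sqrt t$.

Every step of the walk now carries its own matrix of norm at most $C\sqrt t$. The vertex weights are loops carrying diagonal matrices. By (T5), the sum is at most $C^Lt^{1+L/2}$. Multiplying by $t^{-v}$ finishes the proof. ∎

From now on we set the diagonal of $\mathbf Y$ to zero, which changes it by $O(n^{-1/2})$ in norm. The *shape* of a walk is its class under relabeling of the vertices. Integrating out $\mathbf W$ puts the function $h_{m_e}(t\xi_i\xi_j)$ on the edge $e=\{i,j\}$, where $h_m(s)=\mathbb Ef(Z+s)^m$. Let $T$ be the expectation of the product of these functions. For fixed $L$, Lemma A.2 gives
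$$
\frac1n\mathbb E\operatorname{tr}\mathbf Y^L=\sum_{\text{closed shapes}}(1+o(1))\,n^\nu T,\qquad|T|\le C\min(1,t^{-\nu}).\tag{4}
$$

Suppose $\alpha>3/2$, so that $t\gg n$. Shapes with $\nu\ne0$ are then negligible. So are shapes with $\nu=0$ and a single edge, by Lemma A.2(1). The remaining shapes are double trees, and each has $T=\sigma_f^L+O(1/t)$ by (3). Concentration follows as in Section A.1, by resampling the blocks $(\xi_i,(W_{ij})_{j\le i})$. Therefore
$$
\text{the ESD of }\mathbf Y\text{ converges in probability to }\mu_{\sigma_f}.\tag{5}
$$
The same computation applies to $\mathbb E\,\boldsymbol x^\top\mathbf Y^L\boldsymbol x$, using all walks and end weights $\xi_{i_0}\xi_{i_L}$. Hence
$$
\text{the expected spectral measure of }\mathbf Y\text{ at }\boldsymbol x\text{ converges to }\mu_{\sigma_f}.\tag{6}
$$

### A.5 Proof of Theorem 3.5(c)

Rescale $f$ so that $\sigma_f=1$. Let $\varepsilon=\alpha-3/2$ and $k=\lfloor1/\varepsilon\rfloor$. Fix $0<\kappa<\varepsilon/3$ with $(k+1)(\varepsilon-\kappa)>1$, and put $w=n^\kappa$. For large $n$ we have $t\ge nw$ and $t\ge w^2$.

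#### Step 1: Collisions

Let $K\ge1$ be the least integer with $\sum_{|j|>K}|a_j|\le1/w$. Then $K=n^{o(1)}$. Partition $\mathbb R$ into cells of length $w/t$. Call two cells *adjacent* if they contain points $u,u'$ with $|ju-j'u'|\le w/t$ for some $1\le|j|,|j'|\le K$. This relation is symmetric and reflexive, and each cell is adjacent to at most $CK^3$ cells.

Let $\chi(u,u')$ be the indicator that the cells of $u$ and $u'$ are adjacent, and put $\chi_{ij}=\chi(\xi_i,\xi_j)$. Distinct indices $i,j$ *collide* if $\chi_{ij}=1$. Define
$$\rho_i=\sum_{j\ne i}\chi_{ij},\qquad\boldsymbol\rho=\operatorname{diag}(\rho_i),\qquad R=\{i:\rho_i\ge1\}.$$
The collision probability $\delta=\sup_u\mathbb P(\chi(u,\xi_1)=1)$ satisfies
$$\delta\le CK^3w/t=n^{-1-\varepsilon+\kappa+o(1)},\qquad n\delta\le1/w .$$
Thus $\mathbb E|R|\le n/w$. The expected number of trees on $k+2$ vertices in the collision graph is $O(n^{k+2}\delta^{k+1})=o(1)$. So, with high probability, every component of this graph has at most $k+1$ vertices.

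Since $p$ has bounded variation,
$$|\Gamma(u,u')|\le C\sum_{j,j'\ne0}\frac{|a_ja_{j'}|}{1+t|ju-j'u'|}.$$
It follows that
$$
(1-\chi(u,u'))\,|\Gamma(u,u')|\le C/w,\qquad\sup_u\mathbb E|\Gamma(u,\xi_1)|\le C\log t/t.\tag{7}
$$
Let $\mathbf\Gamma'=(\chi_{ij}\Gamma_{ij})$, which is supported on $R\times R$. By (7) and Bernstein's inequality, with high probability all absolute row sums of $\mathbf\Gamma-\mathbf\Gamma'$ are $O(n\log t/t+\log n/w)=o(1)$. By (3) and Cauchy–Schwarz, $|\Gamma_{ij}|\le\sigma_g^2+O(1/t)$. Therefore
$$
\|\mathbf\Gamma-\mathbf\Gamma'\|=o_{\mathbb P}(1),\qquad\|\mathbf\Gamma\|\le k\sigma_g^2+o_{\mathbb P}(1).\tag{8}
$$
In particular, with high probability at most $|R|=o_{\mathbb P}(n)$ eigenvalues of $\mathbf\Gamma$ exceed one.

#### Step 2: Walks that avoid collisions

Set $\mathbf A_0=\mathbf I$, and for $\ell\ge1$ define the symmetric matrix
$$
(\mathbf A_\ell)_{i_0i_\ell}=\sum_{i_1,\dots,i_{\ell-1}}\ \prod_{s=1}^\ell Y_{i_{s-1}i_s}\prod_{s=1}^{\ell-1}(1-\chi_{i_{s-1}i_{s+1}}).
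$$
Let $\ell_0=\lceil\log^2n\rceil$.

**Lemma A.3.** *There is $c_0>0$ such that for every fixed even $q\geq 2$, all large $n$ and all $1\le\ell\le\ell_0$,*
$$\mathbb E\operatorname{tr}\mathbf A_\ell^2\le n^2,\qquad\mathbb E\operatorname{tr}(\boldsymbol\rho\mathbf A_\ell)^q\le n^{1-c_0q}.$$

*Proof.* We treat $\operatorname{tr}(\boldsymbol\rho^\iota\mathbf A_\ell)^q$ for $\iota\in\{0,1\}$. It is a sum over closed walks $(i_s)_{s\in\mathbb Z/L\mathbb Z}$ with $L=q\ell$. Call the $q$ positions divisible by $\ell$ *junctions*. A contributing walk has $i_s\ne i_{s+1}$ everywhere, and $i_{s-1}\ne i_{s+1}$ unless $s$ is a junction.

*Counting shapes.* Call a vertex *regular* if it is visited exactly twice, never at a junction, and both visits have the same unordered pair of neighbors. Let $D\ge q$ be the total number of visits to irregular vertices. The regular vertices induce disjoint paths, which we call *corridors*. The walk cannot turn back at a regular vertex. So each maximal run of regular visits traverses a whole corridor, and each corridor is traversed exactly twice.

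A shape is determined by the positions of its irregular visits, their partition into vertices, and the pairing and relative orientation of its at most $D$ runs. There are thus at most $(2L^3)^D$ shapes with a given $D$.

If $\iota=1$, split the weight at each junction as
$$\rho_i=\rho^{\rm out}(\xi_i)+\sum_{j\text{ in the walk},\ j\ne i}\chi_{ij},\qquad\rho^{\rm out}(u)=\sum_{j\text{ not in the walk}}\chi(u,\xi_j),$$
and choose one summand. There are at most $L^q$ choices. A *term* is a shape together with such a choice, or just a shape if $\iota=0$. There are at most $n^{o(1)D}$ terms with a given $D$. Here and below, $o(1)$ is uniform over terms and over $\ell\le\ell_0$.

Call an irregular vertex *marked* if it is visited at a junction or occurs in a chosen summand. We use four counts:

- $v_*$, the number of marked vertices;
- $v_1$, the number of vertices visited once;
- $v_2$, the number of vertices visited twice and incident to a single edge;
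- $D_3$, the total number of visits to vertices visited at least three times.

An irregular vertex that is visited twice is marked or counted in $v_2$. Also $\nu+1=\sum_i(1-d_i/2)$, where $d_i$ is the number of visits to $i$. Hence
$$
D\le v_1+2v_2+2v_*+D_3,\qquad D_3\le3v_1+6|\nu|.\tag{9}
$$

*The estimate for one term.* Integrate out $\mathbf W$, and let $T$ be the expectation of the product of the edge functions $h_{m_e}$, the factors $1-\chi$ and the chosen summands. The term contributes at most $n^{1+\nu}|T|$. We claim that
$$
|T|\le n^{o(1)D}\min\Big\{1,\ t^{-\nu},\ w^{-(v_2-4D_3)/64},\ w^{-(v_1-v_*)/5},\ w^{-\iota v_*/2}\Big\}.\tag{10}
$$

Write the integrand as $\Pi_0\Pi_1$, where $\Pi_0$ collects the factors that involve no irregular vertex. Then $\Pi_0$ is nonnegative and at most the product of $h_2$ over the edges inside corridors. Integrating along each corridor with (3) gives $\mathbb E\Pi_0\le(1+C/t)^L\le2$.

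The variable $\rho^*=1+\sup_{|u|\le b}\rho^{\rm out}(u)$ is independent of $\Pi_0$. It is at most $1+CK^3$ times the largest number of points in a cell. There are $O(t)$ relevant cells, and each count is binomial with mean at most one. So $\mathbb E(\rho^*)^q\le n^{o(1)}$.

It therefore suffices to fix all variables except those of the irregular vertices, and to bound the integral of $\Pi_1$ by $(\rho^*)^q$ times the right side of (10). The product $\Pi_1$ contains edges of total multiplicity at most $2D$, at most $2D$ factors $1-\chi$, and at most $q$ chosen summands. This gives the first bound in (10).

For the next two bounds we separate variables. Give each cell $I$ an independent random sign $\zeta_I$, and let $I(u)$ be the cell of $u$. Then
$$\chi(u,u')=\mathbb E_\zeta\Big[\zeta_{I(u)}\sum_{I\text{ adjacent to }I(u')}\zeta_I\Big].$$
Expand the factors $1-\chi$, and use an independent copy of this formula for each $\chi$ between vertices of the walk. This writes $\Pi_1$ as a signed sum of at most $4^D$ averages of products
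$$
\prod_{i\text{ irregular}}\psi_i(\xi_i)\prod_{e=\{i,j\}:\ i,j\text{ irregular}}h_{m_e}(t\xi_i\xi_j),\qquad\prod_i\|\psi_i\|_\infty\le n^{o(1)D}(\rho^*)^q.\tag{11}
$$

*Second bound.* Delete the regular visits. The resulting closed walk has $D$ steps and the same $\nu$. Each corridor becomes two steps between the same endpoints, carrying the factor one. So every single edge of the new walk is an original single edge. Lemma A.2(2) applied to (11) gives the factor $t^{-\nu}$.

*Third bound.* At least $v_2/2-2D_3$ single edges have both endpoints visited at most twice. Such endpoints are irregular and have at most four neighbors. We select these edges greedily, so that no two selected edges share a vertex or are joined by an edge. Each selection removes at most $32$ candidates, so we obtain at least $(v_2-4D_3)/64$ edges. With the other variables fixed, the integral of (11) factorizes over the selected edges. By Lemma A.2(1), each gives a factor $Ct^{-1/2}\le C/w$.

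*Fourth bound.* Return to $\Pi_1$ itself. Among the unmarked vertices visited once, select at least $(v_1-v_*)/5$ whose positions are pairwise at cyclic distance at least three. The variable of a selected vertex $i_s$ occurs only in its two single edges and in at most two factors $1-\chi_{i_si_{s\pm2}}$. None of these factors involves another selected vertex. Integrating over this variable gives
$$\Gamma(\xi_{i_{s-1}},\xi_{i_{s+1}})+O(\delta).$$
The position $s$ is not a junction, and $i_{s\pm1}$ are irregular because they meet single edges. So $\Pi_1$ also contains $1-\chi_{i_{s-1}i_{s+1}}$, which involves no selected vertex. By (7), each selected vertex gives a factor $C/w$.

*Fifth bound.* Let $\iota=1$. Then $\Pi_1$ vanishes unless every marked vertex collides with some index. Fix all unmarked variables, and expose the marked ones in increasing or in decreasing order. In one of these two orders, at least $v_*/2$ of them collide with an index already exposed. Each such event has conditional probability at most $n\delta\le1/w$. The total probability is at most $2^{v_*+1}w^{-v_*/2}$. This completes the proof of (10).

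*Summation.* Define $\Delta$ so that $n^{-\Delta}$ equals $n^\nu$ times the minimum in (10). The term then contributes at most $n^{1+o(1)D-\Delta}$. The first two bounds and $t\ge n^{1+\kappa}$ give $|\nu|\le C\Delta$. The other three then give
$$v_2\le4D_3+C\Delta,\qquad v_1\le v_*+C\Delta,\qquad\iota v_*\le C\Delta,$$
where $C$ depends only on $\kappa$. Together with (9), this yields $D\le30v_*+C\Delta$.

If $\iota=0$ and $q=2$, then $v_*\le2$, so $\Delta\ge c(D-60)_+$. The sum over all terms is at most $n\sum_Dn^{o(1)D-c(D-60)_+}\le n^2$.

If $\iota=1$, then $\Delta\ge cD$ with $c$ independent of $q$. The sum is at most $n\sum_{D\ge q}n^{(o(1)-c)D}\le n^{1-cq/2}$. ∎

Let $\mathbf U$ be the isometry onto the coordinates in $R$. Since $\rho_i\ge1$ on $R$,
$$\|\mathbf U^\top\mathbf A_\ell\mathbf U\|^q\le\|\boldsymbol\rho^{1/2}\mathbf A_\ell\boldsymbol\rho^{1/2}\|^q\le\operatorname{tr}(\boldsymbol\rho\mathbf A_\ell)^q.$$
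Markov's inequality with a large fixed $q$ shows that, with high probability,
$$
\|\mathbf A_\ell\|\le n^2,\qquad\|\mathbf U^\top\mathbf A_\ell\mathbf U\|\le n^{-c_0/2}\qquad(1\le\ell\le\ell_0).\tag{12}
$$

#### Step 3: From walks to eigenvalues

Define $\mathbf B_\ell$ like $\mathbf A_\ell$, with $\chi$ in place of $1-\chi$. In particular $\mathbf B_0=\mathbf I$ and $\mathbf B_1=\mathbf Y$. We use a weighted form of the inversion formula of [CSV76]:
$$
\sum_{m=0}^\ell(-1)^m\mathbf A_{\ell-m}\mathbf B_m=0\qquad(\ell\ge1).\tag{13}
$$
To verify it, fix a walk and put $y_s=\chi_{i_{s-1}i_{s+1}}$ for $1\le s<\ell$. Let $\pi_r=\prod_{s\le r}(1-y_s)\prod_{s>r}y_s$ for $0\le r<\ell$, and let $\pi_{-1}=\pi_\ell=0$. The walk has coefficient $\pi_r+\pi_{r-1}$ in $\mathbf A_r\mathbf B_{\ell-r}$, so the alternating sum telescopes.

With high probability, each row of $(\chi_{ij})$ has at most $k+1$ nonzero entries. Bounding row sums then gives $\|\mathbf B_m\|\le n(F(k+1)/\sqrt n)^m$. Hence $\sum_{m\ge3}\|\mathbf B_m\|=O(n^{-1/2})$.

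By Hoeffding's inequality and (3), with high probability every entry of $\mathbf Y^2-\mathbf I-\mathbf\Gamma$ is $O(\log n/\sqrt n)$. Since $(\mathbf B_2)_{ij}=\chi_{ij}(\mathbf Y^2)_{ij}$, we get $\mathbf B_2=\mathbf I+\mathbf\Gamma'+o_{\mathbb P}(1)$. Uniformly in $\theta\ge1$, it follows that
$$
\mathbf P(\theta):=\theta\sum_{m\ge0}(-\theta)^{-m}\mathbf B_m=\Phi_1(\theta)\mathbf I-\mathbf Y+\mathbf\Gamma'/\theta+o_{\mathbb P}(1).\tag{14}
$$

Let $\mathbf Q(\theta)=\sum_{\ell\le\ell_0}\theta^{-\ell-1}\mathbf A_\ell$ and fix $\eta>0$. By (12) and (13), with high probability and for all $\theta\ge1+\eta$,
$$\|\mathbf Q(\theta)\mathbf P(\theta)-\mathbf I\|\le n^3(1+\eta)^{-\ell_0}.$$
This bound decays faster than any power of $n$. Thus $\mathbf P(\theta)$ is invertible on $[1+\eta,\infty)$. It is symmetric, continuous in $\theta$ and positive definite for large $\theta$, so it is positive definite on the whole interval. Moreover $\theta\mathbf P(\theta)^{-1}=\theta\mathbf Q(\theta)+o(1)$. By (12),
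$$\theta\,\mathbf U^\top\mathbf P(\theta)^{-1}\mathbf U=\mathbf I+o(1).$$

Apply (1) with $\mathbf D=\mathbf U^\top\mathbf\Gamma'\mathbf U/\theta$, and use (14) and (8). Uniformly in $j$, and in $\theta$ in compact subsets of $(1,\infty)$, we obtain
$$
\begin{aligned}
\gamma_j(\mathbf\Gamma)>\theta^2+o_{\mathbb P}(1)&\ \Longrightarrow\ \gamma_j(\mathbf Y)\ge\Phi_1(\theta)-o_{\mathbb P}(1),\\
\gamma_j(\mathbf\Gamma)<\theta^2-o_{\mathbb P}(1)&\ \Longrightarrow\ \gamma_j(\mathbf Y)\le\Phi_1(\theta)+o_{\mathbb P}(1).
\end{aligned}
$$
If $R$ is empty, this follows directly from $\mathbf P(\theta)\succ0$. Since $\|\mathbf\Gamma\|$ is bounded with high probability,
$$
\max_j\Big|\max\{\gamma_j(\mathbf Y),2\}-\Phi_1\big(\sqrt{\gamma_j(\mathbf\Gamma)_+}\big)\Big|=o_{\mathbb P}(1).\tag{15}
$$
Replacing $f$ by $-f$ leaves $\mathbf\Gamma$ unchanged, so (15) also holds for $-\mathbf Y$. By Proposition 2.2(3), applied conditionally on $\boldsymbol x$, it holds for $\pm(\mathbf G+\mathbf H_{\rm col})$ as well.

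By (5) and the rank bound, the ESDs of $\mathbf Y$ and $\mathbf G+\mathbf H_{\rm col}$ both tend to $\mu_1$. So their ordered eigenvalues, clipped to $[-2,2]$, converge uniformly to the same quantiles. Combining this with (15),
$$\max_j|\gamma_j(\mathbf Y)-\gamma_j(\mathbf G+\mathbf H_{\rm col})|=o_{\mathbb P}(1).$$
Take $\mathbf O$ to map an ordered eigenbasis of $\mathbf G+\mathbf H_{\rm col}$ to one of $\mathbf Y$. ∎

### A.6 Proof of Proposition 4.2

Here $g(s)=e^{-1/2}\cos s$ and $V(s)=\frac12(1-e^{-1})(1-e^{-1}\cos2s)$. By (T2), $\|\mathbf Y-\mathbf M\|\le2+o_{\mathbb P}(1)$. So with high probability, $\mathcal N$ is at least the number of singular values of $\mathbf M$ above $6$, and at most the number above $1/2$.

**Item 1.** Now $t$ is constant. Put $\ell_\pm=(\frac12\pm\eta)\log n/\log\log n$ and $\ell=\lceil\ell_+\rceil$. By Section A.2, $\mathbf M$ is within $o(1)$ of $\mathbf H=\sum_{k\le\ell}\mathbf H_k$. The odd terms vanish, so $\operatorname{rank}\mathbf H\le\ell/2+1$. This gives the upper bound.

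Write $\mathbf H=\mathbf V\mathbf D\mathbf V^\top$, where $\mathbf V$ has columns $\boldsymbol\xi^{\circ k}/\sqrt n$ for $0\le k\le\ell$. The matrix $\mathbf D$ is diagonal, with $|D_{kk}|=e^{-1/2}\sqrt n\,t^k/k!$ for even $k$.

The density $p$ is bounded below on some interval. The orthonormal Legendre polynomials of that interval of degree at most $\ell$ have coefficients bounded by $C^\ell$. Hence $\mathbb E\mathbf V^\top\mathbf V\succeq C^{-\ell}\mathbf I$, after enlarging $C$. Entrywise variance bounds give $\|\mathbf V^\top\mathbf V-\mathbb E\mathbf V^\top\mathbf V\|=O_{\mathbb P}(C^\ell/\sqrt n)$. Since $C^\ell=n^{o(1)}$, with high probability the $j$-th singular value of $\mathbf H$ is at least $n^{-o(1)}$ times that of $\mathbf D$. For even $k\le\ell_-$ we have $|D_{kk}|\ge n^{\eta-o(1)}$. This gives the lower bound, since $\eta$ is arbitrary.

**Item 2.** By Section A.3, $\mathbf M$ is within $o(1)$ of a matrix of rank $O(t)$, which gives the upper bound. It also shows that the eigenvalues of $\mathbf M$ in $[-6,6]$ contribute $o(n)$ to $\operatorname{tr}\mathbf M^2$.

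By (3) and Hoeffding's inequality, $\operatorname{tr}\mathbf M^2=(\sigma_g^2+o_{\mathbb P}(1))n$. Apply (4) with $f$ replaced by $g$ and $Z=0$. Closed walks of length four have $\nu\le1$, so $\operatorname{tr}\mathbf M^4=O_{\mathbb P}(n^2/t)$. By Cauchy–Schwarz, with high probability the number of eigenvalues outside $[-6,6]$ is at least $cn^2/\operatorname{tr}\mathbf M^4=\Omega_{\mathbb P}(t)$.

**Item 3.** Let $m_L$ be the $L$-th moment of the expected ESD. If $m_6$ is bounded, convergence to a semicircle law forces $m_4-2m_2^2\to0$.

For $\alpha=3/2$, (4) shows that $m_6$ is bounded, that $m_2\to\sigma_f^2$, and that
$$m_4=2\sigma_f^4+n\,\mathbb E\Gamma(\xi_1,\xi_2)^2+o(1).$$
By (3) and the Lipschitz continuity of $g$, we have $\Gamma(\xi_1,\xi_2)\ge\sigma_g^2/2$ when $|\xi_1-\xi_2|\le c/t$. This event has probability at least $c'/t$, and $t=c_\lambda n$. Thus $\liminf(m_4-2m_2^2)>0$.

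For $\alpha=1/2$, the matrix $\mathbf M$ is within $o(1)$ of rank $o(n)$, so we may consider $\mathbf Y-\mathbf M$ instead. Let $\varrho(u)=\int V(tuy)p(y)\,dy$. The expansion over double trees gives $m_2\to\mathbb E\varrho(\xi_1)$, $m_4\to2\,\mathbb E\varrho(\xi_1)^2$ and $m_6=O(1)$. The function $\varrho$ is real-analytic, and its value at zero differs from its limit at infinity. So $\varrho(\xi_1)$ has positive variance, and again $\lim(m_4-2m_2^2)>0$. ∎

### A.7 Proof of Theorem 4.3

Here $k<1/\varepsilon<k+1$, where $\varepsilon=\alpha-3/2$. By (15) and (8), the limit of $\gamma_1(\mathbf Y)$ follows once we show $\gamma_1(\mathbf\Gamma)\ge k\sigma_g^2-o_{\mathbb P}(1)$. This is trivial for $k=0$, since $\mathbf\Gamma$ has trace zero.

For $k\ge1$, divide an interval on which $p\ge c$ into $N=\lceil t\log n\rceil$ equal pieces. Let $S$ count the sets of $k+1$ indices whose signal values lie in one piece. Then $\mathbb ES=\Theta(n(n/N)^k)\to\infty$, because $k\varepsilon<1$. Pairs of sets sharing $j\ge1$ indices contribute $O(n(n/N)^{2k+1-j})=O(\mathbb ES)$ to the variance. By Chebyshev's inequality, $S\ge1$ with high probability.

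On such a set, (3) and the Lipschitz continuity of $g$ give $\Gamma_{ij}=\sigma_g^2+O(1/\log n)$ for $i\ne j$. Testing $\mathbf\Gamma$ on the indicator vector of the set proves the lower bound.

Finally, fix $\eta>0$. With high probability $\gamma_1(\mathbf Y)\ge2\sigma_f-\eta$. Then $\langle\boldsymbol u_1,\boldsymbol x\rangle^2$ is at most the mass that the spectral measure at $\boldsymbol x$ gives to $[2\sigma_f-\eta,\infty)$. By (6), the expectation of this mass tends to $\mu_{\sigma_f}([2\sigma_f-\eta,\infty))$, which vanishes as $\eta\to0$. ∎

## B Norm and Concentration Inequalities

**(T1)** [Lat05] If an $N\times N$ matrix $\mathbf X$ has independent centered entries, then $\mathbb E\|\mathbf X\|\le C\sqrt N\max_{i,j}(\mathbb EX_{ij}^4)^{1/4}$. Splitting into triangular parts gives the same bound for symmetric matrices.

**(T2)** [LvHY18, Theorem 4.8], in the form of [GHLZ26, Lemma 3.2]. Let $\mathbf X$ be symmetric, with independent centered entries on and above the diagonal. Suppose $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2+o(1)$ and $|X_{ij}|\le d_n$, where $d_n\sqrt{\log n}\to0$. Then $\|\mathbf X\|\le2\sigma+o_{\mathbb P}(1)$.

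**(T3)** Talagrand's inequality [Tao12, Theorem 2.1.13]. A convex 1-Lipschitz function $\phi$ of independent variables bounded by $d$ satisfies $\mathbb P(|\phi-\mathbb E\phi|>s)\le Ce^{-cs^2/d^2}$.

**(T4)** The large sieve [MV73]. Let the points $y_r$ be $d$-separated modulo one, and let $l$ range over $N$ consecutive integers. Then the matrix $(e^{2\pi\mathrm ily_r})_{r,l}$ has squared norm at most $N+1/d$.

**(T5)** [MS12, Theorem 6] Take a connected directed multigraph, possibly with loops, with an $N\times N$ matrix $\mathbf T_e$ on each edge. Suppose that contracting its two-edge-connected components leaves a point or a path. Then
$$\Big|\sum_{l:\ \text{vertices}\to\{1,\dots,N\}}\ \prod_{e=(i,j)}(\mathbf T_e)_{l_il_j}\Big|\le N\prod_e\|\mathbf T_e\|.$$
The hypothesis holds when the non-loop edges are the steps of one walk, because every bridge then separates the two ends of the walk.
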